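# THE COMPLEXITY OF PATH FOLLOWING FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS, WITH OR WITHOUT A STRICTLY COMPLEMENTARY SOLUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a second-order predictor–corrector algorithm for monotone linear complementarity problems (LCP) of order $n$. It uses exact real arithmetic and a starting point near the central path. It needs neither strict complementarity nor nondegeneracy.

The algorithm finds an exact solution in $O(\sqrt n\,E\log 2n)$ iterations, where $E\le n2^{n-1}$ counts the segments in planar projections of Lemke's $n$ almost complementary paths. On every instance, its iteration count is within a factor polynomial in $n$, $r$ and $\log\Gamma$ of that of any method that moves along feasible arcs of degree $r$ while keeping the ratios of the complementarity products at most $\Gamma$.

An explicit family shows that such methods can need $2^{n-1}/r$ arcs. For fixed $r$ and $\Gamma$, it also shows that the classical bound $O(\sqrt n\log(1/\varepsilon))$ is sharp when $1\le\log(1/\varepsilon)\le 2^{n/2}/\sqrt n$.

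**AMS subject classification:** 90C33, 90C51.

**Key words.** monotone linear complementarity problem, central path, second-order predictor, almost complementary path, lower bounds.

## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal LCP asks for a point with $x^Ts=0$ in the polyhedron

$$\mathcal F=\{z=(x,s)\in\mathbb R^{2n}_+\mid Qx+Rs=b\}.$$

We assume throughout that $\mathcal F$ contains a positive point and that the problem is *monotone*:

$$Qu+Rv=0\ \Rightarrow\ u^Tv\ge0. \tag{1}$$

Path-following methods reduce the gap $x^Ts$ by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations [11]. Ye and Anstreicher [19] proved quadratic convergence when a strictly complementary solution exists. Otherwise the usual first-order methods converge only linearly, as Monteiro and Wright [14] showed.

Mizuno [13] restored superlinear convergence by estimating the optimal partition. Sturm [17] did so by following parabolas in a parameter $t$ proportional to the square root of the gap, and he asked what predictors of higher order would gain. Stoer, Wechs and Mizuno [16] obtained arbitrarily high local orders. These results do not bound, in terms of $n$, the time at which fast convergence sets in. The rounding procedure of [8] also has to wait until the gap is below a threshold that depends on the data.

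For linear programming (LP) there is a global theory, begun by Vavasis and Ye [18]. The work closest to ours is that of Allamigeon, Dadush, Loho, Natura and Végh [2]. Their method is within a polynomial factor of every piecewise linear curve in a wide neighborhood of the central path. Its iteration count is also bounded in terms of shadow vertex simplex paths; see [6] for further developments. For separable quadratic programs, Cui, Li and Miao [5] recently obtained a bound of another kind, polynomial in the encoding length of the constraint matrix.

Piecewise linear curves cannot be the benchmark for LCP. For $\Gamma\ge1$, let

$$\mathcal W(\Gamma)=\{z\in\mathcal F\mid x_is_i\le\Gamma x_js_j\text{ for all }i,j\}.$$

The usual wide neighborhood, given by $x_is_i\ge\theta x^Ts/n$, lies in $\mathcal W(n/\theta)$. Consider the LCP with equations $x_1=1$ and $x_2=s_2$. Along a segment that leaves its solution, one product is linear in the step length and the other is quadratic. So no polygonal curve with finitely many segments reaches the solution from the interior within $\mathcal W(\Gamma)$.

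We show that parabolas are the right replacement. An *arc of order $r$* is a polynomial map $[0,1]\to\mathbb R^{2n}$ of degree at most $r$, where $r\ge 1$. Its parameter need not be related to the gap. An *$(N,r)$-curve* is a continuous concatenation of $N$ such arcs. Our algorithm starts near the central path and moves along one parabola and one segment per iteration, inside $\mathcal W(3)$. An iteration costs $O(n^3\log 2n)$ real operations, including square roots. We prove the following.

- The algorithm stops at an exact solution after $O(\sqrt n\,E\log2n)$ iterations. Here $E\le n2^{n-1}$ counts the segments of the $n$ projected almost complementary paths of Lemke [12], one for each missing label. For LP this has the same form as the simplex bound in [2].
- If an $(N,r)$-curve in $\mathcal W(\Gamma)$ leads from the starting point to some gap, then the algorithm reaches that gap in $O(n^{3.5}r^4(r+\log n\Gamma)N)$ iterations. Thus order one can be infinitely worse than order two, whereas higher orders and other parameterizations gain at most a polynomial factor.
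- There are instances on which such curves need $rN\ge2^{n-1}$ to reach a solution. There are also instances on which they need $rN=\Omega(\min\{\sqrt{n/\Gamma}\,\log(1/\varepsilon),\,2^{n/2}\})$ to reduce the gap by a factor $\varepsilon$.

For fixed $r\ge2$ and $\Gamma\ge3$, the worst-case number of arcs needed for an exact solution is therefore $2^{n+O(\log n)}$. Exponential lower bounds with a smaller base were known for LP [1, 3]. Lower bounds that approach the factor $\sqrt n$, but lose logarithms or a small power of $n$, were obtained in [7, 15].

Section 2 collects some tools. Section 3 studies the central path as a whole. Its starting observation is that the weighted trajectories of [17] become Lemke's paths when the weight vector degenerates to a unit vector. Section 4 treats the algorithm, Section 5 gives the lower bounds, and Section 6 lists open questions.

**Notation.** The all-one vector is $e$, and $X,S,Z$ are the diagonal matrices of $x,s,z$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For positive numbers or vectors, $u\sim_\gamma v$ means that $v/\gamma\le u\le\gamma v$ componentwise. The *level* of $z$ is $\sqrt{x^Ts/n}$. For $\mathcal I\subseteq(0,\infty)$ we put $\operatorname{len}\mathcal I=\int_{\mathcal I}dt/t$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

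## 2. Preliminaries

We use two known facts [10, 17]. First, $[Q\ R]$ has rank $n$. Second, for all $w>0$ and $t>0$ there is a unique $z(t;w)\in\mathcal F$ with $x_is_i=t^2w_i^2$ for all $i$, and it depends smoothly on $t$. The central path is $z(t)=z(t;e)$. Its narrow neighborhoods are

$$\mathcal N(\beta)=\{(z,t)\mid z\in\mathcal F,\ t>0,\ \|Xs-t^2e\|\le\beta t^2\}.$$

The first two lemmas are standard.

**Lemma 2.1.** *For $z\in\mathcal F$ and $t>0$,*

$$\sum_{j=1}^{2n}\frac{z_j}{z_j(t)}\le n+\frac{x^Ts}{t^2}. \tag{2}$$

*If $x_is_i\sim_C t^2$ for all $i$, then $z\sim_{2nC^2}z(t)$.*

**Proof:** Expanding $(x-x(t))^T(s-s(t))\ge0$ and dividing by $t^2$ gives (2). Under the extra hypothesis, each ratio in (2) is at most $2nC$. The ratios with indices $i$ and $n+i$ have product at least $1/C$, which gives the lower bound. □

The *corrector step* at $(z,t)$ is $z+\Delta z$, where

$$Q\Delta x+R\Delta s=0,\qquad S\Delta x+X\Delta s=t^2e-Xs. \tag{3}$$

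**Lemma 2.2.** *If $(z,t)\in\mathcal N(1/2)$, then $(z+\lambda\Delta z,t)\in\mathcal N(1/2)$ for $0\le\lambda\le1$, and $(z+\Delta z,t)\in\mathcal N(1/4)$.*

**Proof:** Put $p=(S/X)^{1/2}\Delta x$ and $q=(X/S)^{1/2}\Delta s$. Then $p^Tq\ge0$ by (1). This shows that (3) is nonsingular, and that

$$\|\Delta X\Delta s\|\le\tfrac12(\|p\|^2+\|q\|^2)\le\tfrac12\|p+q\|^2\le t^2/4.$$

At step length $\lambda$, the vector of products is thus within $(1-\lambda)t^2/2+\lambda^2t^2/4$ of $t^2e$. Positivity follows by continuity. □

We add a coordinate with index $0$ to homogenize the equations. For any $z>0$, feasible or not, define

$$\mathcal V_z=\{(y_0,y)\in\mathbb R^{1+2n}\mid [Q\ R]Zy=y_0b\}.$$

Partition $\{0,\dots,2n\}$ into sets $K$ and $J$, with $|K|=n$ and $0\in J$. A matrix $H=(H_{jl})_{j\in K,\,l\in J}$ is a *tableau at $z$* if $\mathcal V_z$ is given by $y_K=Hy_J$. If $z$ is feasible, then $e\in\mathcal V_z$, so every row of $H$ sums to one. The next lemma uses the exchange argument of Knuth [9].

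**Lemma 2.3.** *At a positive $z\in\mathcal F$, a tableau with $\sum_{j,l}|H_{jl}|\le5n^2$ can be computed in $O(n^3\log2n)$ operations.*

**Proof:** Apply Gaussian elimination to $[Q\ R]Z$, pivoting in each successive row on an entry of largest modulus. By Hadamard's inequality, no $n\times n$ minor exceeds the minor of the pivot columns in modulus by a factor of more than $n^{n/2}$. Take these columns for $K$.

As long as some $|H_{jl}|>2$ with $l\ne0$, exchange $j$ and $l$. An exchange costs $O(n^2)$ operations and more than doubles the modulus of the minor, so there are $O(n\log 2n)$ exchanges. At the end, $|H_{jl}|\le2$ for $l\ne0$, and the row sums give $|H_{j0}|\le2n+1$. □

For $g\in\mathbb R^{2n}$ we always put $g_0=0$. Given a tableau, let

$$\operatorname{res}(g)=g_K-Hg_J,\qquad \omega(g)=\sum_{j,l}|H_{jl}|\,|g_j-g_l|.$$

**Lemma 2.4.** *Let $(z,t)\in\mathcal N(1/2)$ and let $H$ be a tableau at $z$. Then $\|\operatorname{res}(g)\|\le\omega(g)$. If $g_i+g_{n+i}=0$ for $i=1,\dots,n$, then $\|g\|\le4\|\operatorname{res}(g)\|$.*

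**Proof:** The first claim holds because $\operatorname{res}(g)_j=\sum_lH_{jl}(g_j-g_l)$.

For the second, subtract $\operatorname{res}(g)$ from $g_K$ to obtain $u$ with $(0,u)\in\mathcal V_z$. By (1), $\sum_ix_is_iu_iu_{n+i}\ge0$. Hence

$$\tfrac12\|u\|^2\le\sum_i\frac{x_is_i}{t^2}(u_i+u_{n+i})^2\le3\|\operatorname{res}(g)\|^2,$$

and $\|g\|\le(1+\sqrt6)\|\operatorname{res}(g)\|$. □

## 3. Trajectories of weighted centers

As $t\downarrow0$, each coordinate of $z(t)$ has the order of $1$, $t$ or $t^2$. The middle case occurs on what Sturm [17] calls the double root index set. We show that the whole path consists of stretches of this type, and we bound the total length of the transitions between them.

### 3.1. Behavior for unit weight vectors

The *almost complementary set* with missing label $i$, and its planar projection, are

$$\mathcal A_i=\{z\in\mathcal F\mid x_js_j=0\text{ for all }j\ne i\},\qquad \mathcal C_i=\{(x_i,s_i)\mid z\in\mathcal A_i,\ x_is_i>0\}.$$

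For $z,z'\in\mathcal A_i$ and $j\neq i$ we have $(x_j-x_j')(s_j-s_j')\le0$. So (1) implies

$$(x_i-x_i')(s_i-s_i')\ge0. \tag{4}$$

The set $\mathcal A_i$ is a union of $2^{n-1}$ faces of $\mathcal F$. By (4), each face projects into a line whose slope is nonnegative or infinite.

Let $E_i$ be the least number of segments, possibly unbounded, whose union is $\mathcal C_i$. Put

$$E=E_1+\dots+E_n\le n2^{n-1}.$$

In the nondegenerate case, $E_i$ is at most the number of edges of $\mathcal F$ in $\mathcal A_i$. These are the edges used by complementary pivoting with missing label $i$. No artificial covering vector is involved.

**Lemma 3.1.** *For each $i$, the half-line $(0,\infty)$ can be partitioned into at most $2E_i$ intervals, on each of which*

$$x_i(t)\sim_{2n+2}ct^a,\qquad s_i(t)\sim_{2n+2}c^{-1}t^{2-a}$$

*for some $c>0$ and $a\in\{0,1,2\}$.*

**Proof:** Fix $t$, put $w_i=1$, and let the other weights tend to zero. By (2), the points $z(t;w)$ stay bounded. A cluster point $z'$ lies in $\mathcal A_i$ and has $x_i's_i'=t^2$. Applying (2) to $z'$ gives

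$$\frac{x_i'}{x_i(t)}+\frac{s_i'}{s_i(t)}\le n+1.$$

The two ratios have product one. Therefore $(x_i(t),s_i(t))\sim_{n+1}(x_i',s_i')$.

A segment of $\mathcal C_i$ accounts for an interval of values of $t$. It lies on a line $\alpha x_i'-\beta s_i'=\kappa$ with $\alpha,\beta\ge0$. If $\alpha\beta=0$, then one coordinate is constant and the other is a multiple of $t^2$. Otherwise we may assume $\kappa\ge0$, by symmetry. Then $\beta s_i'\le\sqrt{\alpha\beta}\,t\le\alpha x_i'$, so

$$\alpha x_i'=\kappa+\beta s_i'\sim_2\max\{\kappa,\sqrt{\alpha\beta}\,t\}.$$

Thus each segment contributes at most two intervals. These intervals cover $(0,\infty)$ and can be shrunk to a partition. □

**Remark.** The proof shows that $\mathcal C_i\neq\emptyset$, so $E\ge n$. It also shows that the exponent $a=1$ comes from the slanted segments of $\mathcal C_i$. In LP all segments are horizontal or vertical.

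### 3.2. Behavior along a monomial stretch

Let $P_z$ be the orthogonal projector onto $\mathcal V_z$. For $g\in\mathbb R^{2n}$, put $G=\operatorname{diag}(0,g)$ and

$$\nu(z,g)=\|(I-P_z)GP_z\|_F.$$

This measures how far $\mathcal V_z$ is from being invariant under $G$.

**Lemma 3.2.**

1. *If $z\sim_\gamma z'$, then $\nu(z',g)\le\gamma^2\nu(z,g)$.*
2. *If $H$ is a tableau at $z$ with $\sum|H_{jl}|\le6n^2$, then $\omega(g)\le74n^5\nu(z,g)$.*

**Proof:** Write $P=P_z$ and $P'=P_{z'}$.

1. We have $\mathcal V_{z'}=D\mathcal V_z$ for a diagonal $D$ with $\|D\|,\|D^{-1}\|\le\gamma$. Thus $(I-P')DP=0$ and $(I-P)D^{-1}P'=0$. Since $D$ commutes with $G$,
$$(I-P')GP'=(I-P')D\,[(I-P)GP]\,D^{-1}P'.$$

2. Order the coordinates as $(K,J)$, and put $C=[I\ \ {-H}]$ and $F=[H^T\ \ I]^T$. Then $C=C(I-P)$ and $F=PF$. The entries of $CGF$ are $H_{jl}(g_j-g_l)$. Hence
$$\omega(g)\le2n\|CGF\|_F\le2n(1+\|H\|^2)\nu(z,g)\le74n^5\nu(z,g).\qquad\square$$

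Call $g\in\mathbb R^{2n}$ an *exponent vector* if $g_i+g_{n+i}=2$ for $i=1,\dots,n$. Define the *transition set*

$$\mathcal U=\{t>0\mid \nu(z(t),g)\ge\epsilon_n\text{ for every exponent vector }g\},\qquad\epsilon_n=10^{-8}n^{-11}.$$

This set is closed in $(0,\infty)$. In Section 4, every iteration except the last will be charged to a piece of $\mathcal U$.

**Lemma 3.3.** *Let $p\ge1$ be an integer, and let $\alpha\in\mathbb Z^{2n}$ satisfy $\alpha_i+\alpha_{n+i}=p$ for all $i$. Suppose that $z(t)\sim_\gamma\hat z(t)$ on an interval $\mathcal I$, where $\hat z_j(t)=c_jt^{2\alpha_j/p}$ and $c>0$. Put $A=\operatorname{diag}(0,\alpha)$.*

*Then $h=\operatorname{tr}(P_{\hat z(t)}A)$ does not decrease as $t$ decreases. If $\Delta$ is its total increase on $\mathcal I$, then*

$$\operatorname{len}(\mathcal U\cap\mathcal I)=O\big(p(1+\Delta)\log 2n\gamma\big).$$

**Proof:** We use the variable $\sigma=-(2/p)\log t$, so that $\mathcal V_{\hat z}=e^{\sigma A}\mathcal V_c$. Let the columns of $F$ be a basis of $\mathcal V_c$. By the Cauchy–Binet formula,

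$$\Phi(\sigma):=\tfrac12\log\det(F^Te^{2\sigma A}F)=\tfrac12\log\sum_{m\in\mathbb Z}q_me^{2\sigma m},$$

where the sum is finite and $q_m\ge0$. Let $Y_\sigma$ be the random integer whose probabilities are proportional to $q_me^{2\sigma m}$. Differentiating both expressions for $\Phi$, and writing $P=P_{\hat z}$, gives

$$h=\Phi'=\mathbb E\,Y_\sigma,\qquad \tfrac12h'=\operatorname{tr}(PA^2)-\operatorname{tr}(PAPA)=\nu(\hat z,\alpha)^2=\operatorname{Var}Y_\sigma. \tag{5}$$

In particular $h'\ge0$.

Put $\ell=\log(5\gamma^2/\epsilon_n)\geq 1$. Suppose that $[\sigma-\ell-1,\sigma+\ell+1]$ corresponds to a subinterval of $\mathcal I$, and that

$$h(\sigma+\ell+1)-h(\sigma-\ell-1)\le1/10. \tag{6}$$

We claim that the value of $t$ corresponding to $\sigma$ is not in $\mathcal U$.

By (5) and (6), the first and last unit intervals of this window contain points $\sigma_-$ and $\sigma_+$ at which the variance is at most $1/20$. At each of these points, Chebyshev's inequality shows that an integer within $2/5$ of the mean has probability greater than $1/2$. The two means differ by at most $1/10$, so this is the same integer $m$ at both points.

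For $d\ge1$, compare the probabilities of $m+d$ and $m$ at $\sigma_+$, and those of $m-d$ and $m$ at $\sigma_-$. Since $|\sigma_\pm-\sigma|\ge\ell$, we obtain $\Pr(Y_\sigma=m\pm d)\le e^{-2\ell d}$. Therefore

$$\nu(\hat z,\alpha)^2\le2\sum_{d\ge1}d^2e^{-2\ell d}\le4e^{-2\ell}.$$

For the exponent vector $g=2\alpha/p$, Lemma 3.2 gives $\nu(z(t),g)\le4\gamma^2e^{-\ell}<\epsilon_n$. This proves the claim.

The values of $\sigma$ whose window does not fit in the interval have measure at most $2\ell+2$. Over the remaining values, the integral of the left side of (6) is at most $(2\ell+2)\Delta$. So (6) fails on a set of measure at most $10(2\ell+2)\Delta$. Multiplying by $p/2$ converts these measures to $\operatorname{len}$. □

### 3.3. Summary of the global behavior

**Theorem 3.1.**

1. $\operatorname{len}\mathcal U=O(E\log2n)$.
2. *If an $(N,r)$-curve in $\mathcal W(\Gamma)$ joins two points with levels $t'>t_*\ge0$, then*
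$$\operatorname{len}(\mathcal U\cap(t_*,t'])=O\big(n^3r^4(r+\log n\Gamma)N\big).$$

**Proof:**

*Part 1.* Combine the monomials of Lemma 3.1 into a possibly discontinuous curve $\hat z(t)$. Apart from finitely many points, $(0,\infty)$ splits into at most $2E$ intervals on which Lemma 3.3 applies with $p=2$ and $\gamma=2n+2$. As in the amortized analysis of [2], we charge the increases of $h$ to changes in single pairs of coordinates.

We always have $0\le h\le2n$. A pair $(\hat x_i,\hat s_i)$ changes its formula at most $2E$ times in total. We claim that each change alters $h$ by at most 6.

Rescaling coordinate $j$ leaves the subspace $\mathcal V_{\hat z}\cap\{y_j=0\}$ fixed. So $P$ either stays the same or changes by a difference of two rank-one projectors. Since $0\preceq A\preceq2I$, this alters $h$ by at most 2. Two coordinates are rescaled. Changing the exponent $a$ then alters $aP_{ii}+(2-a)P_{n+i,n+i}$ by at most 2. This proves the claim.

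The increases $\Delta$ therefore sum to at most $2n+12E\le14E$. Summing the bounds of Lemma 3.3 proves Part 1.

*Part 2.* Every level in $(t_*,t']$ occurs on some arc. So it suffices to consider one arc $\zeta(\lambda)$ that is not contained in the solution set. None of its coordinates vanishes identically, since it lies in $\mathcal W(\Gamma)$.

We use the standard decomposition of polynomials into nearly monomial pieces. Let $\mathcal R$ consist of $0$ and all complex roots of all the $\zeta_j$, so that $|\mathcal R|\le2nr+1$. For $\lambda\in[0,1]$, let $\lambda_c$ be a nearest real part of a member of $\mathcal R$, and put $\xi=|\lambda-\lambda_c|$. Every $\varrho\in\mathcal R$ satisfies $|\lambda-\varrho|\ge\xi$. The triangle inequality then gives

$$|\lambda-\varrho|\sim_2\max\{\xi,|\lambda_c-\varrho|\}.$$

Remove finitely many points to split $[0,1]$ into $O(n^2r^2)$ intervals. On each of them, $\lambda_c$ is constant, $\xi$ is positive and monotone, and each of these maxima is attained by a fixed argument. On one such interval,

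$$\zeta_j\sim_{2^r}c_j\xi^{\alpha_j},\qquad c_j>0,\quad\alpha_j\in\{0,\dots,r\}.$$

Put $p=\alpha_1+\alpha_{n+1}\le2r$, $\hat t^{\,2}=c_1c_{n+1}\xi^p$ and $C=4^r\Gamma$. All complementarity products of $\zeta$ are within a factor $C$ of $\hat t^{\,2}$. Hence the levels of $\zeta$ lie in the range $\mathcal I$ of $\hat t$, except for a set with $\operatorname{len}$ at most $\log C$. If $p=0$, then $\mathcal I$ is a single point.

Suppose that $p\ge1$. Lemma 2.1 gives $x_i(\hat t)\sim_\gamma c_i\xi^{\alpha_i}$ with $\gamma=2^{r+1}nC^2$. Since $s_i(\hat t)=\hat t^{\,2}/x_i(\hat t)$, Lemma 3.3 applies on $\mathcal I$ after we replace $\alpha_{n+i}$ by $p-\alpha_i$ and adjust the constants. Here $|h|\le\sum_j|\alpha_j|\le3nr$. Thus

$$\operatorname{len}(\mathcal U\cap\mathcal I)=O\big(nr^2(r+\log n\Gamma)\big).$$

Summing over the intervals and the arcs completes the proof. □

## 4. A second-order predictor–corrector algorithm

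Fix the constants

$$\delta=\frac1{40n^2},\qquad\rho=1-\frac1{20\sqrt n}.$$

Suppose that $(z^k,t_k)\in\mathcal N(1/4)$, and let $H$ be the tableau at $z^k$ from Lemma 2.3. By Lemma 2.4, the square linear system

$$\operatorname{res}(u)=0,\qquad u_i+u_{n+i}=2\quad(i=1,\dots,n) \tag{7}$$

has a unique solution. Its entries are the logarithmic derivatives $t\dot z_j/z_j$ of the weighted trajectory through $z^k$.

For $i=1,\dots,n$, let $a_i$ be a member of $\{0,1,2\}$ nearest to $u_i$. Put $a_{n+i}=2-a_i$ and $a_0=0$. These exponents describe the current stretch of the path, and they need not agree with the optimal partition.

The predictor arc is the parabola

$$y_l(\tau)=\tau^{a_l}\ \ (l\in J),\qquad y_K(\tau)=Hy_J(\tau),\qquad z^k_j(\tau)=z^k_jy_j(\tau). \tag{8}$$

It satisfies the linear equations of the LCP, and $z^k(1)=z^k$.

Call an entry $H_{jl}$ *mixed* if $a_j\ne a_l$. If some mixed entry has modulus greater than $\delta$, the predictor is *rejected* and we put $\tau_k=1$. Otherwise it is *accepted*, and we put

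$$\tau_k=\max\big\{(|H_{jl}|/\delta)^{1/(a_j-a_l)}\ \big|\ j\in K,\ l\in J,\ a_j>a_l\big\}, \tag{9}$$

where an empty maximum is zero.

**Algorithm 1.** *Input:* $(z^0,t_0)\in\mathcal N(1/4)$.

**Step 0.** Set $k=0$.

**Step 1 (Predictor).** Compute $H$, $a$ and $\tau_k$. Put $\bar z=z^k(\tau_k)$ and $\bar t=\tau_kt_k$. If $\tau_k=0$, return $\bar z$.

**Step 2 (Corrector).** Put $t_{k+1}=\rho\bar t$, and let $z^{k+1}$ be the corrector step at $(\bar z,t_{k+1})$.

**Step 3.** Increase $k$ by one and go to Step 1.

### 4.1. Polynomiality

**Theorem 4.1.** *Each iteration of Algorithm 1 costs $O(n^3\log2n)$ real operations and traces a $(2,2)$-curve in $\mathcal W(3)$. The iterates satisfy $(z^k,t_k)\in\mathcal N(1/4)$ and $t_k\le\rho^kt_0$. A returned point is a solution of maximal support.*

**Proof:** The cost follows from Lemma 2.3.

Consider an accepted predictor and a positive $\tau\in[\tau_k,1]$. Write $y_j(\tau)=\tau^{a_j}(1+f_j)$. Then $f_l=0$ for $l\in J$, and

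$$f_j=\sum_{l\in J}H_{jl}(\tau^{a_l-a_j}-1)\qquad(j\in K).$$

Only mixed entries contribute, and by the acceptance test and (9) each contributes at most $\delta$ in modulus. Thus

$$\sum_j|f_j|\le n(n+1)\delta\le1/20. \tag{10}$$

So $z^k(\tau)>0$, and its products are $\tau^2x_i^ks_i^k(1+f_i)(1+f_{n+i})$. Since $\frac14+\frac54(\frac1{20}+\frac1{400})<\frac13$, we get $(z^k(\tau),\tau t_k)\in\mathcal N(1/3)$.

If $\tau_k=0$, letting $\tau\downarrow0$ shows that $z^k(0)$ is a solution. By Lemma 2.1, every solution $z^*$ satisfies $z^*\le nz(\tau t_k)\le8n^2z^k(\tau)$. So the support of $z^k(0)$ is maximal.

If $\tau_k>0$, then $(\bar z,\bar t)\in\mathcal N(1/3)$, whether the predictor was accepted or rejected. We have $\sqrt n(1-\rho^2)\le1/10$ and $1/3+1/10\le\rho^2/2$. Hence

$$(\bar z,t)\in\mathcal N(1/2)\quad\text{for all }t\in[\rho\bar t,\bar t]. \tag{11}$$

Lemma 2.2 now completes the induction. Finally, $(z,t)\in\mathcal N(1/2)$ implies $z\in\mathcal W(3)$. □

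### 4.2. Finite termination

The next lemma shows that the predictor can only end in a transition. Its proof also explains why exponents other than 0, 1 and 2 are never needed.

**Lemma 4.1.** *If $\tau_k>0$, then $[\rho\bar t,\bar t]\subseteq\mathcal U$.*

**Proof:** Let $\bar H$ be the tableau at $\bar z$ with the same index set $K$. In this proof, $\omega$ and $\operatorname{res}$ refer to $\bar H$. After a rejection, $\bar H=H$. After an acceptance,

$$\bar H_{jl}=H_{jl}\tau_k^{a_l-a_j}/(1+f_j).$$

In the latter case, (9) and (10) show that all mixed entries of $\bar H$ have modulus at most $20\delta/19$, and that one has modulus at least $20\delta/21$. Thus

$$\delta/2\le\omega(a)<1/8\quad\text{after an acceptance}. \tag{12}$$

In both cases $\sum|\bar H_{jl}|\le6n^2$.

*Integer exponents.* We first show that

$$\omega(\hat g)\ge\delta/2\quad\text{for every exponent vector }\hat g\in\{0,1,2\}^{2n}. \tag{13}$$

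We may assume that $\omega(\hat g)<1/8$.

After a rejection, Lemma 2.4 and (7) give $\|u-\hat g\|\le4\omega(\hat g)<1/2$. Hence $a=\hat g$, and the entry that caused the rejection gives $\omega(\hat g)>\delta$.

After an acceptance, Lemma 2.4 and (12) give $\|a-\hat g\|\le4(\omega(a)+\omega(\hat g))<1$. Again $a=\hat g$, and (13) follows from (12).

*Real exponents.* Let $g$ be any exponent vector. We show that

$$\omega(g)\ge\delta/(266n^2). \tag{14}$$

Truncating the entries of $g$ to $[0,2]$ gives an exponent vector and does not increase $\omega$. So assume that $g\in[0,2]^{2n}$.

The cubic $\chi(\xi)=\xi(\xi-1)(\xi-2)$ satisfies $\chi(0)=0$ and $\chi(2-\xi)=-\chi(\xi)$. It is 2-Lipschitz on $[0,2]$. Lemma 2.4 therefore applies to the vector $\chi(g)$, taken entrywise, and gives

$$\|\chi(g)\|\le4\omega(\chi(g))\le8\omega(g).$$

On $[0,2]$ we have $|\chi(\xi)|\ge\frac34\operatorname{dist}(\xi,\{0,1,2\})$. So there is an exponent vector $\hat g\in\{0,1,2\}^{2n}$ with $|g_j-\hat g_j|\le11\omega(g)$ for all $j$. Consequently

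$$\omega(\hat g)\le\omega(g)+6n^2\cdot22\,\omega(g)\le133n^2\omega(g).$$

Together with (13), this proves (14).

*Conclusion.* For $t\in[\rho\bar t,\bar t]$, relation (11) and Lemma 2.1 give $\bar z\sim_{8n}z(t)$. By Lemma 3.2 and (14), every exponent vector $g$ satisfies

$$\nu(z(t),g)\ge\frac{\delta}{266n^2\cdot74n^5\cdot64n^2}\ge\epsilon_n.\qquad\square$$

We can now prove the main theorem.

**Theorem 4.2.** *Consider a monotone LCP and a starting point $(z^0,t_0)\in\mathcal N(1/4)$.*

1. *Algorithm 1 returns a solution of maximal support after $O(\sqrt n\,E\log2n)$ iterations. In particular, it takes $O(n^{1.5}2^n\log2n)$ iterations, whatever the data.*
2. *Suppose that an $(N,r)$-curve in $\mathcal W(\Gamma)$ joins $z^0$ to a point of level $t_*\ge0$. Then within*
$$O\big(n^{3.5}r^4(r+\log n\Gamma)N\big)$$
*iterations, Algorithm 1 returns a solution or reaches $t_k\le t_*$.*

**Proof:** By Lemma 4.1, each iteration that does not stop yields an interval $[t_{k+1},\tau_kt_k]\subseteq\mathcal U$. These intervals have disjoint interiors, and each has $\operatorname{len}$ equal to $-\log\rho\ge1/(20\sqrt n)$. Hence at most

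$$20\sqrt n\,\operatorname{len}(\mathcal U\cap(t_*,t_0])$$

iterations end with $t_{k+1}>t_*$.

Part 1 follows from Theorem 3.1 on taking $t_*=0$. For Part 2, the level of $z^0$ is at least $t_0/2$. So Theorem 3.1 covers all of $(t_*,t_0]$ except for a set with $\operatorname{len}$ at most $\log2$. □

**Remark.** The level of $z^k$ is at most $2t_k$. So in Part 2, a further $O(\sqrt n)$ iterations bring the level itself down to $t_*$.

## 5. Lower bounds

Our examples fold the central path repeatedly. The fold is a hyperbolic version of the reflections of Ben-Tal and Nemirovski [4], and it is related to the min–max recursions in [1, 3]. Here each fold costs one complementary pair, and its effect can be computed exactly.

Fix an integer $d$ with $1\le d<n$ and a number $\eta>0$. Put $\lambda_k=\exp(2^{d-k+1}\eta)$ for $k=1,\dots,d$. Define linear forms $u_k,v_k$ in $(x,s)$ by

$$u_d=x_n,\qquad v_d=\sum_{i>d}s_i,\qquad u_{k-1}=\frac{v_k}{\lambda_k}+s_k,\qquad v_{k-1}=\frac{v_k}{\lambda_k}+x_k.$$

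The LCP consists of the $n$ equations

$$u_0=1,\qquad \lambda_ku_k-\frac{v_k}{\lambda_k}=x_k+s_k\quad(1\le k\le d),\qquad x_i=x_n\quad(d<i<n). \tag{15}$$

Write $U_k=\lambda_ku_k$ and $V_k=v_k/\lambda_k$. The equations other than $u_0=1$ imply

$$U_k+V_k=u_{k-1}+v_{k-1},\qquad U_kV_k=u_kv_k=u_{k-1}v_{k-1}-x_ks_k. \tag{16}$$

They also give $u_dv_d=\sum_{i>d}x_is_i$. Hence

$$\pi_k:=u_kv_k=\sum_{i>k}x_is_i\qquad(0\le k\le d). \tag{17}$$

**Lemma 5.1.** *The LCP (15) is monotone and has a positive feasible point.*

**Proof:** A solution of the homogeneous equations has $u_0=0$. So $x^Ts=0$ by (17), which proves (1).

To construct a positive point, start from $u_0=v_0=1$. For $k=1,\dots,d$, choose $0<V_k<\min\{u_{k-1},v_{k-1}\}$ and put

$$x_k=v_{k-1}-V_k,\qquad s_k=u_{k-1}-V_k,\qquad U_k=V_k+x_k+s_k.$$

This determines positive $u_k$ and $v_k$. Finally, take $x_i=u_d$ and $s_i=v_d/(n-d)$ for $i>d$. □

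**Lemma 5.2.** *Suppose that $\sinh^2\eta\ge\Gamma/(n-d)$. Then there is a $t_0>0$ with the following property. Every $(N,r)$-curve in $\mathcal W(\Gamma)$ for (15) that leads from $z(t_0)$ to a level at most $t_0\exp(-2^{d+2}\eta)$ satisfies $rN\ge2^d$.*

**Proof:** At a positive feasible point, all $u_k$ and $v_k$ are positive. So we can write

$$u_k=\sqrt{\pi_k}\,e^{\phi_k},\qquad v_k=\sqrt{\pi_k}\,e^{-\phi_k}.$$

The number $\psi_k=\phi_k+\log\lambda_k$ is positive, because $U_k>V_k$. By (16) and (17),

$$\cosh\psi_k=\sqrt{1+x_ks_k/\pi_k}\ \cosh\phi_{k-1}. \tag{18}$$

Thus $\psi_k\ge|\phi_{k-1}|$. If $\phi_{k-1}=0$ at a point of $\mathcal W(\Gamma)$, then (18) gives $\sinh^2\psi_k=x_ks_k/\pi_k\le\Gamma/(n-d)$, and so $\psi_k\le\eta$. With $m_k=(2^{d-k+1}-1)\eta$, these two facts yield

$$|\phi_{k-1}|\ge m_{k-1}\ \Rightarrow\ \phi_k\ge m_k,\qquad\quad\phi_{k-1}=0\ \Rightarrow\ \phi_k\le-m_k. \tag{19}$$

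Since $u_0=1$, we have $\phi_0=-\frac12\log x^Ts$. Choose $t_0$ so that $\phi_0=-m_0$ at $z(t_0)$. As $2m_0<2^{d+2}\eta$, the curve reaches $\phi_0=m_0$. Stop it there for the first time. Up to then its gap is positive, so all its points are positive.

We claim that for each $k$ the curve has $2^k+1$ successive points at which $|\phi_k|\ge m_k$ and the sign of $\phi_k$ alternates. For $k=0$, take the two endpoints. Given such points for $k-1$, insert a zero of $\phi_{k-1}$ between each two neighbors and apply (19). This proves the claim.

The linear form $u_d-v_d$ has the sign of $\phi_d$, so it changes sign at least $2^d$ times. For each change, take the first zero after the earlier of the two points. This zero is a root of the nonzero polynomial obtained by restricting the form to the arc that arrives there. Each arc supplies at most $r$ such roots. Hence $rN\ge2^d$. □

**Theorem 5.1.** *Let $n\ge2$ and $\Gamma\ge1$.*

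1. *There are a monotone LCP of order $n$ and a center $z(t_0)$ such that every $(N,r)$-curve in $\mathcal W(\Gamma)$ from $z(t_0)$ to a solution satisfies $rN\ge2^{n-1}$.*
2. *For every $\Lambda>0$, there are a monotone LCP of order $n$ and a center $z(t_0)$ such that every $(N,r)$-curve in $\mathcal W(\Gamma)$ from $z(t_0)$ to a level at most $e^{-\Lambda}t_0$ satisfies*
$$rN\ge\min\Big\{\frac{\Lambda\sqrt n}{12\sqrt\Gamma},\ 2^{\lfloor n/2\rfloor}\Big\}.$$

**Proof:** For Part 1, apply Lemma 5.2 with $d=n-1$ and $\eta=\sqrt\Gamma$.

For Part 2, put $\eta=\sqrt{2\Gamma/n}$. If $\Lambda<8\eta$, the asserted bound is less than one and there is nothing to prove. Otherwise, let $d$ be the largest integer in $[1,n/2]$ with $2^{d+2}\eta\le\Lambda$. Then Lemma 5.2 applies. Either $d=\lfloor n/2\rfloor$, or

$$2^d>\frac{\Lambda}{8\eta}\ge\frac{\Lambda\sqrt n}{12\sqrt\Gamma}.\qquad\square$$

**Remark.** An iteration of Sturm's algorithm also traces a $(2,2)$-curve in $\mathcal W(3)$. So the linear rate $1-\Theta(1/\sqrt n)$ in Theorem 4.1 of [17] is sharp. It can persist, on average, for exponentially many iterations before superlinear convergence sets in. No predictor of a fixed higher order avoids this within the same neighborhood.

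**Remark.** On the feasible set of (15), the gap equals the linear form $v_0$. Hence $z(t)$ minimizes $v_0-t^2\sum_j\log z_j$ over $\mathcal F$. It is therefore also the central path of a linear program with $2n$ inequalities. A feasible curve that stays componentwise within a factor $\gamma$ of this path lies in $\mathcal W(\gamma^4)$. So Theorem 5.1 applies to such curves in LP as well.

## 6. Subjects of future research

A factor $O(n^{1.5}\log n)$ separates our upper and lower bounds for an exact solution when $r$ is fixed. We have not determined the base of the exponential for LCPs that come from a quadratic program with $n$ inequalities.

The lower bound with the factor $\sqrt n$ requires bounded $\Gamma$. It does not settle the complexity of long-step methods, for which $\Gamma$ has order $n$. None of our lower bounds applies to methods that leave $\mathcal W(\Gamma)$.

We have counted real operations and have not bounded the bit length of the iterates. It would be useful to know whether the techniques of [6] carry over to Algorithm 1. Finally, the exponents in Part 2 of Theorem 4.2 come from a crude subdivision of the arcs and can probably be lowered.

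## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proceedings of STOC*, 2022.

[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[5] B. Cui, H. Li, and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

[6] D. Dadush, Z.K. Koh, B. Natura, N. Olver, and L.A. Végh. Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.

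[7] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[8] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM Journal on Optimization*, 11:320–340, 2000.

[9] D.E. Knuth. Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*, 17:1–4, 1985.

[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer-Verlag, Berlin, 1991.

[11] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 44:1–26, 1989.

[12] C.E. Lemke. Bimatrix equilibrium points and mathematical programming. *Management Science*, 11:681–689, 1965.

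[13] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Mathematics of Operations Research*, 21:382–400, 1996.

[14] R.D.C. Monteiro and S.J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications*, 3:131–155, 1994.

[15] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University, 2014.

[16] J. Stoer, M. Wechs, and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Mathematics of Operations Research*, 23:832–862, 1998.

[17] J.F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. Report 9656/A, Econometric Institute, Erasmus University Rotterdam, 1996.

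[18] S.A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[19] Y. Ye and K. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Mathematical Programming*, 62:537–551, 1993.
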